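# Optimal Walk Lengths for Learning the Connection Probabilities of Low-Rank Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Ma, Leng and Wu estimate the connection probabilities of a rank-$r$ graphon from cycle counts and rooted walks of length at most $r$. They assume distinct eigenvalues and eigenfunctions with nonzero mean. We determine the cost of dropping both assumptions for graphons of fixed rank $r\ge2$ with values in $(0,1)$. In dense graphs, a closed formula in the rooted walk counts of length at most $2r$ attains their rate for every such graphon. For one such graphon, no function of the counts of length at most $2r-1$ is consistent, even if it is given the graphon and $n$ further bits about the $n$-node graph. More generally, we find the optimal Frobenius rate for every fixed walk length, every bound on the eigenvalue multiplicities, and every polynomially growing average degree. Under the original assumptions, the length $r$ cannot be reduced.

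## 1 Introduction

Among the simplest statistics of a node in a network are its degree and the numbers of longer walks that start from it. All such counts up to length $L$ cost $L$ passes over the edges. It is natural to ask how much of the generating mechanism they retain.

Fan et al. (2025) give an answer for dense graphs drawn from a graphon of rank $r$. From rooted paths or walks of length at most $r$, together with total cycle counts, they estimate all connection probabilities with error $O_p(\sqrt{\log n/n})$. Their Assumption 3.5 requires distinct eigenvalues and eigenfunctions with nonzero mean. Some such condition appears unavoidable. In a balanced symmetric block model, for example, the limiting rooted walk densities are the same at every node.

**Contributions.** We show that, for graphons $f$ with $0<f<1$, neither condition is needed, and we find exactly how much longer the walks must be. The table gives the smallest length that allows consistent estimation for every graphon in a class. The rank $r\ge2$ is fixed, and the average degree is of order $n^\gamma$ with $0<\gamma\le1$.

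| Class of rank-$r$ graphons | Smallest length | Dense case |
|---|---|---|
| Distinct eigenvalues, nonzero means | $r$ | $r$ |
| $0<f<1$, multiplicities at most $m$, where $1\le m<r$ | $r+\lfloor m/\gamma\rfloor+1$ | $r+m+1$ |
| $0<f<1$ | $r+\lfloor (r-1)/\gamma\rfloor+1$ | $2r$ |

Theorems 3.2 and 3.3 also give matching Frobenius rates at every length. The upper bounds are attained by one explicit estimator, which uses no cycles and solves no nonlinear equations. It works because sampling fluctuations break the degeneracies of the graphon by a quantifiable amount (Lemma B.4).

The lower bounds hold for arbitrary functions of the exact integer counts. This requires an arithmetic argument. A single product of the adjacency matrix with $(1,2,4,\dots,2^{\lfloor\log_2n\rfloor},0,\dots,0)^\top$ reveals about $\log_2 n$ entire columns, so the last digits of a matrix–vector product can be very informative. Lemmas B.6–B.8 show that the last digits of walk counts do not help.

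**Literature review.** Bickel, Chen and Levina (2011, Theorem 3) identify a graphon from its limiting rooted path densities under the same two spectral conditions, and point out that these exclude interesting models. Sogan and Rebafka (2026, Proposition 3.5) use the same conditions to identify latent coordinates from paths. Spectral methods that use the whole adjacency matrix do not need them (Lei and Rinaldo, 2015; Abbe et al., 2020). Our question is when walk counts alone achieve the same accuracy.

Walk counts span a Krylov space, and our estimator is a Nyström approximation on part of it; see Tropp and Webber (2023) for such formulas. Meyer, Musco and Musco (2024) analyze single-vector Krylov methods with a Gaussian start, and observe that random perturbation removes repeated eigenvalues. We use that idea with the deterministic start $\mathbf 1$ and only the randomness of the graph. Simchowitz, El Alaoui and Recht (2018) prove lower bounds, up to constant factors, on the number of adaptive products with a spiked Gaussian matrix. We treat one prescribed sequence of products with a Bernoulli matrix and obtain the exact number. For Erdős–Rényi graphs, O'Rourke and Touri (2016) and Verbitsky and Zhukovskii (2023) show that fluctuations make walk counts linearly independent and able to distinguish nodes, respectively.

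**Structure.** Section 2 defines the model. Section 3 gives the estimator and the results, and Section 4 discusses their scope. Proofs and technical lemmas are in the appendix.

**Notations.** For $x,y\in\mathbb R^n$, let $\langle x,y\rangle=x^\top y/n$, $\|x\|_n=\langle x,x\rangle^{1/2}$ and $\|x\|_{\mathbb Z}=\min_{z\in\mathbb Z^n}\|x-z\|_n$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. The operator norm, Frobenius norm and largest absolute entry are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. We write "w.h.p." for "with probability tending to one". Constants may depend on the graphon, the walk length and the sparsity sequence, but not on $n$.

## 2 Low-rank Models and Walk Counts

Fix a graphon $f:[0,1]^2\to[0,1]$ of the form
$$f(u,v)=\sum_{k=1}^r\lambda_kG_k(u)G_k(v),$$
where $\lambda_k\ne0$ and the $G_k$ are bounded and orthonormal. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Put $p_{ij}=\rho f(U_i,U_j)$ and $P=(p_{ij})_{i,j\le n}$, where $\rho=\rho_n\in(0,1]$. Given $U=(U_i)$, the symmetric adjacency matrix $E$ has zero diagonal and independent entries $E_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ for $i<j$. Throughout,
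$$d=n\rho\qquad\text{satisfies}\qquad\liminf_n\frac{\log d}{\log n}>0 .$$
We measure relative error by
$$\mathrm{err}(\hat P)=\|\hat P-P\|_F/d,\qquad \mathrm{err}_\infty(\hat P)=\|\hat P-P\|_\infty/\rho\ \ge\ \mathrm{err}(\hat P).$$

The vector $W_a=E^a\mathbf 1$ counts the walks of length $a$ from each node. An **estimator of order $L$** is any function of $(W_1,\dots,W_L,\Xi)$, where $\Xi$ is any statistic of the graph with at most $2^n$ values. Both the function and $\Xi$ may depend on $f$ and $\rho$. In particular, for large $n$, $\Xi$ may contain the total counts of all subgraphs of bounded size. The fast procedure of Fan et al. (2025, Appendix D), with the walk counts given by its defining sums, has order $r$.

We call $f$ **generic** if the $\lambda_k$ are distinct and $\int G_k\ne0$ for all $k$. Every rank-one graphon is generic.

For $1\le m<r$, let $\mathcal F_{r,m}$ consist of the rank-$r$ graphons with $0<f<1$ almost everywhere whose nonzero eigenvalues have multiplicity at most $m$. No condition is placed on $\int G_k$. The top eigenvalue of a positive kernel is simple, so $\mathcal F_{r,r-1}$ contains every rank-$r$ graphon with $0<f<1$.

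## 3 Methodology and Theory

The following estimator is used in all cases. It needs neither $\rho$ nor side information.

> **Algorithm 1.** Estimation of $P$ from walks of length at most $L$, where $L\ge r$.
> 1. Set $W_0=\mathbf 1$ and $W_a=EW_{a-1}$ for $a=1,\dots,L$.
> 2. Form $K_0=[W_{L-r},\dots,W_{L-1}]$ and $K_1=[W_{L-r+1},\dots,W_L]$.
> 3. Output $\hat P=K_1(K_0^\top K_1)^{-1}K_1^\top$, or $0$ if the inverse does not exist.

The output has rank at most $r$. For fixed $L$, its factors are computed exactly with a number of operations on $O(\log n)$-bit integers that is linear in the number of nodes and edges.

### 3.1 Generic Spectra

We first extend the rate in Theorem 3.6 of Fan et al. (2025) to polynomially sparse graphs, and show that their walk length is optimal.

**Theorem 3.1.**

(i) If $f$ is generic, Algorithm 1 with $L=r$ satisfies $\mathrm{err}(\hat P)=O_p(d^{-1/2})$ and $\mathrm{err}_\infty(\hat P)=O_p(\sqrt{\log n/d})$.

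(ii) For every $r\ge2$, there are a generic $f$ with positive eigenvalues and a constant $c>0$ such that every estimator of order $r-1$ satisfies $\mathbb P(\mathrm{err}(\hat P)\le c)\to0$.

### 3.2 Arbitrary Spectra

For fixed $1\le m<r\le L$, define
$$\varepsilon_n=d^{-1/2}+n^{m/2}d^{-(L-r)/2}.$$

**Theorem 3.2.** Let $f\in\mathcal F_{r,m}$. If $\varepsilon_n\to0$, Algorithm 1 satisfies $\mathrm{err}(\hat P)=O_p(\varepsilon_n)$. If $\varepsilon_n\sqrt{\log n}\to0$, it also satisfies $\mathrm{err}_\infty(\hat P)=O_p(\varepsilon_n\sqrt{\log n})$.

Informally, the rate comes from three scales. Sampling the nodes separates the leading eigenvalues of $E/d$ by at least order $n^{-1/2}$. Sampling the edges gives each leading eigenvector an overlap with $\mathbf 1$ of at least order $(nd)^{-1/2}$. Each additional step of a walk damps the noise by $d^{-1/2}$.

For a mean-zero eigenfunction one would expect an overlap of order $n^{-1/2}$. The next graphon is designed so that this term cancels.

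Let $A=[0,\frac12]$ and $\lambda=1/(100m)$. Define
$$g=\tfrac12\ \text{ on }A,\qquad g=\tfrac12+\sqrt{2\lambda}\ \text{ on }(\tfrac12,\tfrac34],\qquad g=\tfrac12-\sqrt{2\lambda}\ \text{ on }(\tfrac34,1].$$
Then $\int g=\frac12$ and $\int g^2=\frac14+\lambda$. Let $Y:[0,1]\to[-\sqrt6,\sqrt6]^m$ vanish off $A$ and map the uniform law on $A$ to the uniform law on the cube. Its coordinates are orthonormal and have mean zero.

If $r-m\ge2$, choose orthonormal step functions $G_2,\dots,G_{r-m}$ that vanish on $A$, are orthogonal to $g$, and have nonzero means. One such function exists because $g$ is not constant off $A$. A generic orthonormal basis of a suitable subspace containing it gives the rest. Set
$$f^*(u,v)=g(u)g(v)+\sum_{k=2}^{r-m}\lambda_kG_k(u)G_k(v)+\lambda Y(u)^\top Y(v),\tag{1}$$
where the $\lambda_k\in(0,\lambda)$ are distinct and so small that the middle sum is bounded by $0.01$.

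Then $0.05\le f^*\le0.5$ and $f^*\in\mathcal F_{r,m}$, with $\lambda_1=\frac14+\lambda$ and $G_1=g/\sqrt{\lambda_1}$. The cancellation occurs because the eigenvalue $\lambda$ equals the variance of $g$.

**Theorem 3.3.** Let $f=f^*$. For every $L\ge r$ and $\delta>0$ there is $c>0$ such that every estimator of order $L$ satisfies
$$\limsup_n\ \mathbb P\big(\mathrm{err}(\hat P)\le c\,(1\wedge\varepsilon_n)\big)\le\delta .$$

**Corollary 3.4.** Let $d\asymp n^\gamma$ with $0<\gamma\le1$. An estimator of order $L$ can be consistent for every $f\in\mathcal F_{r,m}$, in either loss, if and only if $L>r+m/\gamma$. It can achieve $\mathrm{err}(\hat P)=O_p(d^{-1/2})$ for every such $f$ if and only if $L\ge r+1+m/\gamma$.

In dense graphs the two thresholds coincide. Taking $m=r-1$, length $2r-1$ does not allow consistency on the class, while length $2r$ gives the entrywise rate $\sqrt{\log n/n}$.

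## 4 Discussion

For graphons with $0<f<1$, the spectral assumptions of Fan et al. (2025) can be removed from the estimation of $P$. In dense graphs the price is exactly a doubling of the walk length.

Like theirs, our upper bounds hold for each fixed graphon, and the constants are not uniform over the class. Our entrywise upper bound exceeds the lower bound by a factor $\sqrt{\log n}$. We do not treat estimation of the function $f$, growing rank, or subpolynomial degrees.

The lower bounds concern the counts $E^a\mathbf 1$. They do not cover nodewise counts of cycles, of self-avoiding paths, or of walks with the closed ones removed, the last being the form printed in the algorithm listing of Fan et al. Whether those statistics permit shorter lengths remains open.

## Appendix A: Proofs

We use three published results.

- **(F1)** (Lei and Rinaldo, 2015, Theorem 5.2.) Suppose a graph has independent edges with probabilities at most $d/n$, where $d\ge\log n$. For every $b>0$, its adjacency matrix is within $C_b\sqrt d$ of its mean in operator norm, with probability at least $1-n^{-b}$.
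- **(F2)** (Minami, 1996; for arbitrary $F$, Combes et al., 2009.) Let $F$ be a symmetric $q\times q$ matrix and $\omega\sim N(0,I_q)$. The probability that $F+\mathrm{diag}(\omega)$ has at least two eigenvalues in $[-\delta,\delta]$ is at most $C_q\delta^2$.
- **(F3)** (Wongkew, 1993.) Fix a real algebraic set of codimension at least two. For $\delta\le1$, its $\delta$-neighborhood meets each unit ball in volume at most $C\delta^2$, with $C$ independent of the ball.

Let $\psi=(\psi_1,\dots,\psi_q)^\top$ be an orthonormal basis of $\mathrm{span}(1,G_1,\dots,G_r)$ with $\psi_1=1$. Write $f(u,v)=\psi(u)^\top\Lambda\psi(v)$, and let $\Psi$ have rows $\psi(U_i)^\top$. Put
$$B=E/d,\qquad S=P/d=\Psi\Lambda\Psi^\top/n,\qquad N=B-S,\qquad X_t=\Psi^\top N^t\Psi/n .$$
Then $X_0=I+O_p(n^{-1/2})$. The diagonal of $N$ is bounded by $1/n$, so (F1) gives $\|N\|\le C_bd^{-1/2}$ with conditional probability at least $1-n^{-b}$.

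By Weyl's inequality, $B$ has eigenvalues $\theta_k=\lambda_k+O_p(d^{-1/2})$ for $k\le r$, and its other eigenvalues are bounded in modulus by $\|N\|$. Let $\phi_1,\dots,\phi_r$ be corresponding eigenvectors, orthonormal for $\langle\cdot,\cdot\rangle$. Set
$$a_k=\Psi^\top\phi_k/n,\qquad\alpha_k=\langle\mathbf 1,\phi_k\rangle=(a_k)_1,\qquad w=\mathbf 1-\sum_k\alpha_k\phi_k .$$
The eigenvalue equation reads
$$\theta_k\phi_k=\Psi\Lambda a_k+N\phi_k.\tag{2}$$
Multiplying by $\Psi^\top/n$ gives $\Lambda a_k=\lambda_ka_k+O_p(d^{-1/2})$. Hence
$$\|\phi_k-\Psi a_k\|_n=O_p(d^{-1/2}),\qquad a_k^\top a_l=\mathbb 1_{k=l}+o_p(1).\tag{3}$$
If $\lambda_k$ is simple, it follows that $|\alpha_k|\to|\int G_k|$ in probability.

### Proof of Theorems 3.1(i) and 3.2

Let $s=L-r$ and $\Omega=\max_k|\alpha_k\prod_{l\ne k}(\theta_k-\theta_l)|^{-1}$. For generic $f$ we have $\Omega=O_p(1)$. For $f\in\mathcal F_{r,m}$, Lemma B.4 gives $\Omega=O_p((nd)^{1/2}n^{(m-1)/2})$. Thus $\Omega d^{-(s+1)/2}=O_p(\eta_n)$, where $\eta_n=d^{-1/2}$ in Theorem 3.1(i) and $\eta_n=n^{m/2}d^{-s/2}$ in Theorem 3.2. In both cases $\eta_n\to0$.

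The polynomials
$$\pi_k(x)=\frac{x^s\prod_{l\ne k}(x-\theta_l)}{\alpha_k\theta_k^s\prod_{l\ne k}(\theta_k-\theta_l)},\qquad k\le r,$$
form a basis of $\mathrm{span}(x^s,\dots,x^{L-1})$ and have coefficients $O_p(\Omega)$. Let $u$ be the matrix with columns $u_k=\pi_k(B)\mathbf 1=\phi_k+\pi_k(B)w$. It equals $K_0$ times an invertible matrix. Since $K_1=EK_0$,
$$\hat P=\rho\,(Bu)\Gamma^{-1}(Bu)^\top,\qquad\Gamma=u^\top Bu/n,\tag{4}$$
whenever $\Gamma$ is invertible. By Lemma B.2,
$$\|Bu_k-\theta_k\phi_k\|_n=O_p(\eta_n),\qquad\|Bu_k-\theta_k\phi_k\|_\infty=O_p(\eta_n\sqrt{\log n}).$$
The polynomial $x\pi_k\pi_l$ is divisible by $x^{2s+1}$, so the same lemma gives
$$\Gamma_{kl}-\theta_k\mathbb 1_{k=l}=\langle w,B\pi_k(B)\pi_l(B)w\rangle=O_p(\Omega^2d^{-s-1})=O_p(\eta_n^2).$$
In particular, $\Gamma$ is invertible w.h.p. Let $P^\sharp=\rho\sum_k\theta_k\phi_k\phi_k^\top$. Substituting in (4), and using $\|\phi_k\|_\infty=O_p(1)$, we obtain
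$$\|\hat P-P^\sharp\|_F/d=O_p(\eta_n),\qquad\|\hat P-P^\sharp\|_\infty/\rho=O_p(\eta_n\sqrt{\log n}+\eta_n^2\log n).$$
The bounds on $P^\sharp-P$ in Lemma B.2 finish the proof. ∎

### Proof of Theorem 3.1(ii)

Take $f(u,v)=x(u)^\top x(v)$, where the coordinates $x_k(U_1)$, $k\le r$, are independent and uniform on $[\frac1{4r},\frac{r+k}{4r^2}]$. Then $\frac1{16r}\le f\le\frac1{4r}$.

The nonzero eigenvalues of $f$ are those of $D_0+\mu\mu^\top$, where $\mu=\mathbb Ex(U_1)$ has positive entries and $D_0$ is diagonal with distinct positive entries. An eigenvector orthogonal to $\mu$ would be an eigenvector of $D_0$, hence a coordinate vector, which is impossible. Every eigenspace of dimension at least two contains a vector orthogonal to $\mu$. So the eigenvalues are simple and all eigenfunctions have nonzero mean.

The vector $Y=(G_1,\dots,G_r)$ has a bounded density on $\mathbb R^r$, so $1$ is not in the span of its coordinates. Some nontrivial combination of the $r$ sampled eigenfunctions is orthogonal to the $r-1$ vectors $W_0,\dots,W_{r-2}$. Apply Lemma B.8 with $A=[0,1]$, $m=r$, $L=r-1$ and $\varepsilon=1$. ∎

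### Proof of Theorem 3.3

We first check that $1$ is not in the span of the eigenfunctions in (1). If it were, integration over $A$ would force the coefficient of $g$ to be $2$. The inner product with $g$ would then give $\frac12=2(\frac14+\lambda)$, which is false. So Lemmas B.7 and B.8 are available.

Let $s=L-r$, and let $\Pi$ be the orthogonal projection onto $\mathrm{span}(W_0,\dots,W_{L-1})$. The indices belonging to the eigenvalue $\lambda$ are $\mathcal C=\{r-m+1,\dots,r\}$.

**(Step 1.)** We bound the coefficient norm $|\pi|$ uniformly over polynomials $\pi$ of degree less than $L$ with $\|\pi(B)\mathbf 1\|_n\le1$. Note that $|\alpha_k\pi(\theta_k)|\le1$ for all $k$. Consider the following linear functionals of $\pi$.

- The coefficients of $1,x,\dots,x^s$. By Lemma B.7 and property (a) of spread matrices, they are $O_p(d^{s/2})$.
- The values $\pi(\theta_k)$ for $k\le r-m$. They are $O_p(1)$, since $|\alpha_k|\to|\int G_k|>0$.
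- The divided differences of $\pi$ at the first $j$ eigenvalues indexed by $\mathcal C$, for $1\le j\le m-1$. By Lemma B.4, they are $O_p((nd)^{1/2}n^{(j-1)/2})$.

There are $(s+1)+(r-m)+(m-1)=L$ functionals. They converge in probability to Hermite interpolation functionals at the distinct points $0,\lambda_1,\dots,\lambda_{r-m},\lambda$, and these are linearly independent. Therefore
$$|\pi|=O_p\big(d^{s/2}+(nd)^{1/2}n^{(m-2)/2}\big).\tag{5}$$

**(Step 2.)** Choose a unit vector $(c_k)_{k\in\mathcal C}$ with $\sum_kc_k\alpha_k(\theta_k-\theta_r)^j=0$ for $0\le j\le m-2$, and put $\phi^*=\sum_kc_k\phi_k$. Taylor expansion at $\theta_r$ and Lemma B.5 give
$$\langle\phi^*,\pi(B)\mathbf 1\rangle=\sum_{k\in\mathcal C}c_k\alpha_k\pi(\theta_k)=|\pi|\cdot O_p\big((nd)^{-1/2}n^{-(m-1)/2}\big).$$
With (5), this yields $\|\Pi\phi^*\|_n=O_p(d^{(s-1)/2}n^{-m/2}+n^{-1/2})$.

Write $Y$ also for the matrix with rows $Y(U_i)^\top$. By (3) and $\Lambda a_k=\lambda a_k+O_p(d^{-1/2})$, we have $\|\phi^*-Yb\|_n=O_p(d^{-1/2})$ for some $b$ with $|b|\to1$ in probability. Hence $e=b/|b|$ satisfies
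$$\|\Pi Ye\|_n=O_p\Big(1\wedge d^{-1/2}\big(1+d^{s/2}n^{-m/2}\big)\Big)=O_p\Big(\frac{d^{-1/2}}{1\wedge\varepsilon_n}\Big).$$
Apply Lemma B.8 with $\varepsilon=1\wedge\varepsilon_n$. ∎

### Proof of Corollary 3.4

We have $\varepsilon_n\to0$ exactly when $\gamma(L-r)>m$, and then the convergence is polynomial. We have $\varepsilon_n=O(d^{-1/2})$ exactly when $\gamma(L-r-1)\ge m$. Apply Theorems 3.2 and 3.3, noting that an estimator of order less than $r$ also has order $r$. ∎

## Appendix B: Technical Lemmas

Let $N^\circ$ be $N$ with its diagonal removed. Put $X_t^\circ=\Psi^\top(N^\circ)^t\Psi/n$ and $\bar X_t=\mathbb EX^\circ_t$. Estimates of the following type, with further logarithmic factors, appear in Erdős et al. (2013).

**Lemma B.1.** For fixed $t\ge1$,
$$\bar X_t=O(d^{-\lceil t/2\rceil}),\qquad X_t-\bar X_t=O_p(n^{-1/2}d^{-t/2}),\qquad\|N^t\Psi\|_\infty=O_p(d^{-t/2}\sqrt{\log n}).$$
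Moreover, $\bar X_1=0$ and $X_t=O_p(d^{-\lceil t/2\rceil})$.

*Proof.* An entry of $X_t^\circ$ is $1/n$ times a sum over walks of length $t$ in the complete graph. Given $U$, the $N_{ij}$ with $i<j$ are independent and centered, with $k$-th absolute moment at most $\rho d^{-k}$ for $k\ge2$. A walk with $e$ distinct edges contributes to the mean only if each edge is repeated, so $e\le\lfloor t/2\rfloor$. There are $O(n^{e+1})$ such walks, and they contribute $O(n^e\rho^ed^{-t})=O(d^{e-t})$.

Terms from vertex-disjoint walks are independent. For two walks that meet, the covariance vanishes unless each of the $e$ edges of their union is used at least twice in total. Then $e\le t$, there are $O(n^{e+1})$ pairs, and each covariance is $O(\rho^ed^{-2t})$. So the variance is $O(n^{-1}d^{-t})$. Restoring the diagonal changes $X_t^\circ$ by $O_p(n^{-1}d^{-(t-1)/2})$, which is within the stated error.

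For the entrywise bound, condition on $U$. We prove by induction on $t$ that, for every $b$, every principal submatrix $\tilde N$ of $N$ and every fixed $v$ with $\|v\|_\infty\le1$,
$$\|\tilde N^tv\|_\infty\le Cd^{-t/2}\sqrt{\log n}\quad\text{with probability at least }1-Cn^{-b}.$$
The case $t=0$ is trivial. Let $\tilde N_{(i)}$ omit row and column $i$. Splitting each walk at its last visit to $i$ gives
$$(\tilde N^tv)_i=(\tilde N^t)_{ii}v_i+\sum_{j=1}^t(\tilde N^{t-j})_{ii}\sum_{l\ne i}\tilde N_{il}\,(\tilde N_{(i)}^{j-1}v)_l .$$
Given $\tilde N_{(i)}$, the inner sum has independent centered terms. Outside an event of probability $O(n^{-b-1})$, its variance is $O(d^{-j})$ by (F1), and its terms are $O(d^{-(j+1)/2}\sqrt{\log n})$ by induction. Since $d\gg\log^2n$, Bernstein's inequality bounds it by $Cd^{-j/2}\sqrt{\log n}$ with failure probability $O(n^{-b-1})$. Now use $|(\tilde N^{t-j})_{ii}|\le\|N\|^{t-j}$ and a union bound over $i$. ∎

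**Lemma B.2.** For fixed $t\ge0$,
$$\|B^tw\|_n=O_p(d^{-t/2}),\qquad\|B^tw\|_\infty=O_p(d^{-t/2}\sqrt{\log n}),\qquad\langle w,B^tw\rangle=O_p(d^{-\lceil t/2\rceil}).$$
Also $\|\phi_k\|_\infty=O_p(1)$, and $P^\sharp=\rho\sum_k\theta_k\phi_k\phi_k^\top$ satisfies $\mathrm{err}(P^\sharp)=O_p(d^{-1/2})$ and $\mathrm{err}_\infty(P^\sharp)=O_p(\sqrt{\log n/d})$.

*Proof.* Iterating (2) gives
$$\phi_k=\sum_{t<t_0}\theta_k^{-t-1}N^t\Psi\Lambda a_k+\theta_k^{-t_0}N^{t_0}\phi_k.$$
Take $t_0$ large and bound the last term using $\|x\|_\infty\le\sqrt n\|x\|_n$. Lemma B.1 then gives $\|N^j\phi_k\|_\infty=O_p(d^{-j/2}\sqrt{\log n})$ for each $j$.

By (2), $\|\phi_k\|_\infty=O_p(1)$, and $P^\sharp/\rho$ is entrywise within $O_p(\sqrt{\log n/d})$ of some matrix $\Psi\tilde\Lambda\Psi^\top$. The matrix $P^\sharp-P$ has rank at most $2r$ and operator norm at most $2d\|N\|$, which proves its Frobenius bound. Consequently $\tilde\Lambda-\Lambda=O_p(\sqrt{\log n/d})$, which proves its entrywise bound.

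Since $w$ is orthogonal to all $\phi_k$, we have $\|B^tw\|_n\le\|N\|^t$. Write $SB^tw=\Psi c_t$, with $c_t=\Lambda\Psi^\top B^tw/n$. From $S=B-N$ we get $c_t=O_p(d^{-(t+1)/2})$. The entrywise bound on $B^tw$ now follows from
$$B^tw=N^tw+\sum_{j<t}N^j\Psi c_{t-1-j}.$$

Finally, we show by induction on $t$ that $y_{j,t}=\Psi^\top N^jB^tw/n$ is $O_p(d^{-\lceil(j+t)/2\rceil})$ for all $j\ge0$. For $t=0$, (3) gives $y_{j,0}=X_jb+O_p(d^{-(j+1)/2})$ with $b=O_p(1)$, as required. For the inductive step, use
$$c_{t+1}=\Lambda X_0c_t+\Lambda y_{1,t},\qquad y_{j,t+1}=y_{j+1,t}+X_jc_t .$$
W.h.p., $\Lambda X_0$ is bounded below on the range of $\Lambda$, which contains $c_t$. The first identity and $c_{t+1}=O_p(d^{-(t+2)/2})$ therefore give $c_t=O_p(d^{-\lceil(t+1)/2\rceil})$. The second identity closes the induction. The first coordinate of $y_{0,t}$ is $\langle\mathbf 1,B^tw\rangle=\langle w,B^tw\rangle$. ∎

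**Lemma B.3.** Let $\kappa$ be a function on symmetric $q\times q$ matrices that is 1-Lipschitz, positively homogeneous, and at least the smallest singular value. Let $Z_n\to Z$ in distribution, where
$$\sup_F\mathbb P(\kappa(F+Z)\le\delta)\le C\delta^2\quad\text{for all }\delta>0.\tag{6}$$
Let $F_n$ be deterministic symmetric matrix functions on a compact interval $J$ with $\|F_n'-I\|\le\frac12$, and let $\tau_n>0$. Then, for $K\ge1$ and $\delta\le1$,
$$\limsup_n\mathbb P\Big(\min_{x\in J}\kappa(F_n(x)+\tau_nZ_n)\le\delta\tau_n\Big)\le\mathbb P(\|Z\|>K)+C'K\delta .$$
In particular, the left side tends to zero as $\delta\to0$.

*Proof.* By Skorokhod's representation, we may replace $Z_n$ by $Z$ and $\delta$ by $2\delta$. If $\|Z\|\le K$, every relevant $x$ gives $F_n(x)$ an eigenvalue of modulus at most $(K+2)\tau_n$. The ordered eigenvalues of $F_n$ increase at rate at least $\frac12$. So these $x$ lie in $q$ deterministic intervals of length at most $4(K+2)\tau_n$.

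The intervals have a $\delta\tau_n$-net with $O(K/\delta)$ points. At one of these points, $\kappa(F_n(x)/\tau_n+Z)\le4\delta$. Apply (6) and a union bound. ∎

The next two lemmas use the standard finite-dimensional equation for outlying eigenvalues; see Benaych-Georges and Nadakuditi (2011). Fix a nonzero eigenvalue $\lambda$ of $f$ and a compact interval $J$ around it that excludes $0$. For $x\in J$, put
$$\Phi(x)=\Psi^\top(xI-N)^{-1}\Psi/n,\qquad H(x)=\Phi(x)^{-1}-\Lambda .$$
By (2), $H(\theta_k)a_k=0$ whenever $\lambda_k=\lambda$.

Let $D(x)=\sum_{t=2}^{t_0}x^{-t}\bar X_t$, with $t_0$ so large that $d^{-t_0/2}\le n^{-2}$ eventually. Then $D$ and $D'$ are $O(1/d)$, and Lemma B.1 gives
$$x\Phi(x)=X_0+X_1/x+D(x)+O_p(n^{-1/2}d^{-1}),\qquad X_1=O_p((nd)^{-1/2}).$$
Inverting, we obtain, uniformly on $J$,
$$H(x)=x(X_0+D(x))^{-1}-\Lambda-X_1+o_p((nd)^{-1/2}),\tag{7}$$
$$H(x)=F(x)-x(X_0-I)+O_p((nd)^{-1/2}).\tag{8}$$
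Here $F(x)=x(I+D(x))^{-1}-\Lambda$ is deterministic and $F'=I+O(1/d)$.

**Lemma B.4.** If $r\ge2$ and $0<f<1$ almost everywhere, then for all $k\ne l$,
$$|\theta_k-\theta_l|^{-1}=O_p(\sqrt n),\qquad|\alpha_k|^{-1}=O_p(\sqrt{nd}).$$

*Proof.* **(Step 1: gaps.)** We may assume $\lambda_k=\lambda_l=\lambda$. Let $\kappa$ be the second smallest singular value. Take an independent $\xi\sim N(0,1)$ and put
$$Z_n=-\lambda\sqrt n(X_0-I)-\xi I,\qquad x_k=\theta_k+\xi/\sqrt n.$$
By (8), $(F(x_k)+Z_n/\sqrt n)a_k=o_p(n^{-1/2})$, and likewise for $l$. Since $a_k,a_l$ are asymptotically orthonormal,
$$\kappa(F(x_k)+Z_n/\sqrt n)\le3|\theta_k-\theta_l|+o_p(n^{-1/2}).$$
By Lemma B.3, it suffices to verify (6).

The limit $Z$ of $Z_n$ is a centered Gaussian matrix. Its support is a linear space containing $I$ and $\psi(u)\psi(u)^\top-I$ for almost every $u$. It therefore contains $R_jR_j^\top$ for the columns $R_j=\psi(u_j)$ of some invertible $q\times q$ matrix $R$. For small $c>0$ we can thus write $Z=Z'+cR\,\mathrm{diag}(\omega)R^\top$ in distribution, with $\omega\sim N(0,I_q)$ independent of $Z'$. Congruence by $R$ changes singular values by bounded factors, so (F2) gives (6).

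**(Step 2: overlaps.)** Now let $\kappa(H)=\min\{|Ha|:|a|=1,\ a_1=0\}$. Setting the first coordinate of $a_k$ to zero shows that $\kappa(H(\theta_k))\le C|\alpha_k|$ w.h.p.

By passing to subsequences, we may assume $\rho\to\rho_\infty$. For almost every sequence $U$, the conditional Lindeberg theorem applies to $Z_n=-\sqrt{nd}\,X_1^\circ$, whose summands are $O((nd)^{-1/2})$. By the strong law for U-statistics, the Gaussian limit $Z$ satisfies, for symmetric $Q$,
$$\mathrm{Var}\,\mathrm{tr}(QZ)=2\iint f(1-\rho_\infty f)\,\big(\psi(u)^\top Q\psi(v)\big)^2du\,dv .$$
This is positive for $Q\ne0$, so $Z$ is nondegenerate.

The set $\mathcal V=\{\kappa=0\}$ is algebraic, since it is defined by linear dependence of the last $q-1$ columns. It is the union of the spaces $\{H:Ha=0\}$, each of codimension $q$, over a projective space of dimension $q-2$. So it has codimension at least two.

If $a$ attains $\kappa(H)$, then $(I-aa^\top)H(I-aa^\top)$ lies in $\mathcal V$ and is within $3\kappa(H)$ of $H$. Summing (F3) over unit cubes, weighted by the maximum of the Gaussian density on each, proves (6).

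Apply Lemma B.3 conditionally on $U$, with $\tau_n=(nd)^{-1/2}$ and
$$F_n(x)=x(X_0+D(x))^{-1}-\Lambda-(X_1-X_1^\circ),$$
which depends only on $U$. Equation (7) and Fatou's lemma complete the proof. ∎

**Lemma B.5.** For $f=f^*$ and $k,l>r-m$,
$$\theta_k-\theta_l=O_p(n^{-1/2}),\qquad\alpha_k=O_p((nd)^{-1/2}).$$

*Proof.* Take $\psi=(\psi^0,Y)$, where $\psi^0$ is an orthonormal basis of $\mathrm{span}(1,G_1,\dots,G_{r-m})$ starting with $1$. It takes a constant value $\psi_A$ on $A$. We have $\Lambda=\mathrm{diag}(\Lambda_0,\lambda I_m)$, and $\lambda$ is not an eigenvalue of $\Lambda_0$.

Signed permutations of the coordinates of $Y$ preserve the joint law of $(\Psi,N)$. So each $\bar X_t$ is block diagonal with scalar lower block. Hence $F=\mathrm{diag}(F_0,F_1I_m)$, where $F_0(\theta_k)=\lambda I-\Lambda_0+O_p(d^{-1/2})$ and $F_1'=1+o(1)$.

Split $a_k=(a',a'')$ accordingly. By (8), $F(\theta_k)a_k=O_p(n^{-1/2})$. Thus $a'=O_p(n^{-1/2})$, $|a''|\to1$ and $F_1(\theta_k)=O_p(n^{-1/2})$. The first claim follows.

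The upper right block of $X_0$ is $\psi_A\bar Y^\top$, where $\bar Y=n^{-1}\sum_iY(U_i)=O_p(n^{-1/2})$. The upper block of $H(\theta_k)a_k=0$ and (8) give
$$a'=\lambda(\lambda I-\Lambda_0)^{-1}\psi_A\,\bar Y^\top a''+O_p((nd)^{-1/2}).$$
Let $T$ be the integral operator of $f^*$. The first coordinate of $\lambda(\lambda I-\Lambda_0)^{-1}\psi_A$ is the value on $A$ of
$$\lambda(\lambda-T)^{-1}1=1+\frac{\int g}{\lambda-\lambda_1}\,g+\sum_{k=2}^{r-m}\frac{\lambda_k\int G_k}{\lambda-\lambda_k}\,G_k .$$
On $A$ this equals $1-2g=0$. Since $\alpha_k$ is the first coordinate of $a'$, the second claim follows. ∎

For the remaining lemmas we assume
$$c_0\le f\le1-c_0\ \text{ for some }c_0>0,\qquad1\notin\mathrm{span}(G_1,\dots,G_r).\tag{9}$$
Let $\ell\le L$, and let $V$ be an $n\times\ell$ integer matrix with entries in $[0,n^L]$. Put $\Sigma_V=\rho V^\top V$, so that $|\Sigma_V^{1/2}\zeta|=\sqrt d\,\|V\zeta\|_n$. Call $V$ **$M$-spread** if

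- **(a)** $\|V\zeta\|_n\ge M^{-1}\sum_{j=1}^\ell d^{(j-1)/2}|\zeta_j|$ for all $\zeta\in\mathbb R^\ell$;
- **(b)** $\mathrm{vol}\{\zeta\in[0,1]^\ell:\|V\zeta\|_{\mathbb Z}\le td^{-1/2}\}\le Mt^{q+\ell}(\det\Sigma_V)^{-1/2}$ for $1\le t\le d^{1/4}$.

By (a), $\Sigma_V\succeq M^{-2}dI\succeq I$ for large $n$. The next proof uses the Fourier method of Halász (1977).

**Lemma B.6.** Under (9), every fixed $M$-spread $V$ and every $z$ satisfy
$$\mathbb P(EV=z\mid U)\le C^n(\det\Sigma_V)^{-n/2}.$$

*Proof.* Let $v_j$ be the rows of $V$. Order the nodes as $i_1,\dots,i_n$, and put $J_k=\{i_1,\dots,i_k\}$. Reveal the edges from $i_{k+1}$ to $J_k$ for $k=n-1,\dots,1$ in turn. At each stage, the equation for row $i_{k+1}$ prescribes the value of $\sum_{j\in J_k}E_{i_{k+1}j}v_j$.

We have $|1-p+pe^{2\pi\mathrm ix}|\le1-8p(1-p)\,\mathrm{dist}(x,\mathbb Z)^2$ and $p_{ij}(1-p_{ij})\ge c_0^2\rho$. Fourier inversion therefore bounds the probability by $\prod_k\mathcal J(J_k)$, where
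$$\mathcal J(J)=\int_{[0,1]^\ell}\prod_{j\in J}\big(1-c\rho\,\mathrm{dist}(v_j\cdot\zeta,\mathbb Z)^2\big)\,d\zeta .$$
This holds for every ordering. Average its logarithm over a uniformly random ordering, and apply Jensen's inequality. By Maclaurin's inequality, the mean product of a random $k$-subset of nonnegative numbers is at most the $k$-th power of their mean. Hence
$$\mathbb P(EV=z\mid U)\le\prod_{k=1}^{n-1}\mathcal J_k,\qquad\mathcal J_k=\int_{[0,1]^\ell}\exp\Big(-c\,\frac kn\,d\,\|V\zeta\|_{\mathbb Z}^2\Big)d\zeta .$$

For $k\ge n/\log n$, split the integral according to the integer part of $\sqrt d\,\|V\zeta\|_{\mathbb Z}$. Property (b) gives
$$\mathcal J_k\le C(n/k)^{(q+\ell+1)/2}(\det\Sigma_V)^{-1/2}+e^{-c\sqrt d/\log n}.$$
The last term is absorbed in the first because $\det\Sigma_V\le n^C$. For the other $k$, use $\mathcal J_k\le1$. The missing determinant factors cost at most $n^{C(1+n/\log n)}=e^{O(n)}$. Finally, $\prod_k(n/k)\le e^n$. ∎

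For an $n\times\ell$ matrix $\mu$, let $\nu_{\mu,\Sigma}$ be the law of the matrix with independent rows $N(\mu_i,\Sigma)$, rounded entrywise to integers. Suppose $\Sigma\succeq I$ and $z$ is an integer matrix. Bounding the Gaussian density on the unit cube around $z$ gives
$$\|(z-\mu)\Sigma^{-1/2}\|_F\le R\sqrt n\quad\Longrightarrow\quad(\det\Sigma)^{-n/2}\le C_R^n\,\nu_{\mu,\Sigma}(z).\tag{10}$$

Put $V_\ell=[W_0,\dots,W_{\ell-1}]$. For an $n\times\ell$ integer matrix $z$ with entries in $[0,n^L]$, let $V(z)$ consist of $\mathbf 1$ followed by the first $\ell-1$ columns of $z$. Then $[W_1,\dots,W_\ell]=z$ if and only if $EV(z)=z$. For fixed $z$, this is a linear system in $E$ with fixed coefficients.

Call $z$ **typical** if $V=V(z)$ is $M$-spread and
$$\|(z-PV)\Sigma_V^{-1/2}\|_F\le C_1\sqrt n.\tag{11}$$
Since $\|V\Sigma_V^{-1/2}\|_F^2=\ell/\rho$, (F1) shows that, for a suitable $C_1$, the observed $z$ is typical w.h.p. whenever $V_\ell$ is $M$-spread w.h.p. The following counting argument is in the spirit of the inversion of randomness in Tikhomirov (2020).

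**Lemma B.7.** Under (9), for each $\ell\le L$ there is $M$ such that $V_\ell$ is $M$-spread w.h.p.

*Proof.* For $\ell=1$, take $M=2$. Assume the claim for some $\ell<L$, and condition on $U$ with $\|X_0-I\|\le\frac12$. Write $V=V_\ell$, $z=EV$ and $\sigma(\zeta)=|\Sigma_V^{1/2}\zeta|$. Then $V_{\ell+1}=[\mathbf 1,z]$.

**(Step 1.)** We show that there is $\eta>0$ such that, w.h.p.,
$$\|\zeta_0\mathbf 1+z\zeta\|_{\mathbb Z}\ge\frac\eta2\,(1\wedge\sigma(\zeta))-\frac1n\qquad\text{for all }\zeta_0\in\mathbb R,\ |\zeta|_1\le\eta.\tag{12}$$
We have $PV=\Psi\beta$ for a $q\times\ell$ matrix $\beta$ with polynomially bounded entries. Round $\beta$ to an integer matrix $\bar\beta$, and put $\mu=\Psi\bar\beta$. The pair $(\mu,\Sigma_V)$ takes at most $n^C$ values. By Lemma B.6, (10) and (11), each typical $z$ has probability at most $C^n\nu_{\mu,\Sigma_V}(z)$.

Fix one such pair, and draw $z$ from $\nu_{\mu,\Sigma_V}$, keeping $\sigma$ fixed. Fix $\zeta_0$ and $\zeta\ne0$ with $|\zeta|_1\le\eta$, and put $h=\eta(1\wedge\sigma(\zeta))$. Since $\Sigma_V\succeq M^{-2}dI$, we have $|\zeta|_1\le h$ for large $n$.

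A coordinate of $\zeta_0\mathbf 1+z\zeta$ is within $h$ of an integer only if its unrounded version is within $2h$. A normal variable with standard deviation $\sigma$ has density at most $1+1/\sigma$ modulo one. So this event has probability at most $4h(1+1/\sigma)\le8\eta$. If $\|\zeta_0\mathbf 1+z\zeta\|_{\mathbb Z}<h/2$, it occurs for at least half of the coordinates. By independence, this has probability at most $2^n(8\eta)^{n/2}$.

For $z$ with entries in $[0,n^L]$, both sides of (12) are $n^C$-Lipschitz in $(\zeta_0,\zeta)$ and periodic in $\zeta_0$. A net of polynomial size therefore suffices. Under the law of the graph, the probability that $z$ is typical and violates (12) is thus at most $C^n(8\eta)^{n/2}$, with $C$ independent of $\eta$. Choose $\eta$ small.

**(Step 2.)** Assume from now on that $z$ is typical and satisfies (12). By (11) and $\|P\|\le d$,
$$\|z\zeta-PV\zeta\|_n\le C\sigma(\zeta),\qquad\|PV\zeta\|_n\le\sqrt d\,\sigma(\zeta).\tag{13}$$
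Let $v=\zeta_0\mathbf 1+z\zeta$. If $\sigma(\zeta)=1$, then $|\zeta|_1\le\eta$ for large $n$. So (12) and homogeneity give $\sigma(\zeta)\le C\|v\|_n$ for all $(\zeta_0,\zeta)$.

The vector $PV\zeta$ is a combination of the sampled $G_k$. By (9), $|\zeta_0|\le C\|\zeta_0\mathbf 1+PV\zeta\|_n$, and by (13) this is at most $C'\|v\|_n$. Thus $|\zeta_0|+\sqrt d\,\|V\zeta\|_n\le C\|v\|_n$. With the induction hypothesis, this proves (a) for $V_{\ell+1}$.

**(Step 3.)** Let $1\le t\le d^{1/4}$. By Dirichlet's approximation theorem there is $Q=Q(\eta,\ell)$ with the following property. Every point of $\mathbb R^{\ell+1}$ has a multiple, by an integer between $1$ and $Q$, that is congruent modulo $\mathbb Z^{\ell+1}$ to some $(\zeta_0,\zeta)$ with $|\zeta_0|\le1$ and $|\zeta|_1\le\eta$.

Multiplication by a nonzero integer preserves Haar measure on the torus, and $\|\cdot\|_{\mathbb Z}$ is subadditive. So the volume in (b) for $V_{\ell+1}$ is at most $Q\,\mathrm{vol}(\Theta)$, where
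$$\Theta=\{(\zeta_0,\zeta):|\zeta_0|\le1,\ |\zeta|_1\le\eta,\ \|\zeta_0\mathbf 1+z\zeta\|_{\mathbb Z}\le Qtd^{-1/2}\}.$$
Since $td^{-1/2}\to0$, (12) gives $\sigma(\zeta)\le Ctd^{-1/2}$ on $\Theta$. By (13), each point of $\Theta$ has an associated $b\in\mathbb R^q$ with
$$|b|\le Ct,\qquad\|\zeta_0\mathbf 1+z\zeta-\Psi b\|_n\le Ctd^{-1/2},\qquad\|\Psi b\|_{\mathbb Z}\le Ctd^{-1/2}.$$

Partition $\{|b|\le Ct\}$ into $O(t^q)$ cells so small that $\|\Psi(b-b')\|_\infty\le\frac12$ within each cell. If two associated points $b,b'$ share a cell, then
$$\|\Psi(b-b')\|_n=\|\Psi(b-b')\|_{\mathbb Z}\le Ctd^{-1/2}.$$
Hence $\Theta$ is covered by $O(t^q)$ translates of $\{x:|\Sigma_{V_{\ell+1}}^{1/2}x|\le Ct\}$. Each has volume $O(t^{\ell+1}(\det\Sigma_{V_{\ell+1}})^{-1/2})$, which proves (b). ∎

**Lemma B.8.** Assume (9). Let $Y$ consist of $m$ of the eigenfunctions, and let $A\subseteq[0,1]$ have measure at least $\frac12$. Suppose that $Y=0$ off $A$, that the other eigenfunctions are constant on $A$, and that $Y(U_1)$ has a bounded density on $\mathbb R^m$ given $U_1\in A$.

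Write $Y$ also for the sampled $n\times m$ matrix, and let $\Pi$ project onto the columns of $V_L$. Suppose that, for a deterministic sequence $\varepsilon\in[d^{-1/2},1]$,
$$\min_{|e|=1}\|\Pi Ye\|_n=O_p(d^{-1/2}/\varepsilon).$$
Then for every $\delta>0$ there is $c>0$ such that every estimator of order $L$ satisfies
$$\limsup_n\mathbb P(\mathrm{err}(\hat P)\le c\varepsilon)\le\delta .$$
If the minimum is always zero, one may take $\delta=0$.

*Proof.* **(Step 1: reduction.)** Let $\mathcal I=\{i:U_i\in A\}$, and fix a $1/n$-net of the unit sphere of $\mathbb R^m$. By Lemma B.7, there is $R$ such that the following hold with probability at least $1-\delta-o(1)$:

- $|\mathcal I|\ge n/3$ and $Y^\top Y\succeq nI/2$;
- $z=[W_1,\dots,W_L]$ is typical;
- $\|\Pi Ye\|_n\le Rd^{-1/2}/\varepsilon$ for some $e$ in the net.

If the minimum is always zero, this is true with $\delta=0$. We bound the probability that these conditions hold together with $\mathrm{err}(\hat P)\le c\varepsilon$. Below, $c<1$, and constants may depend on $R$ but not on $c$.

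Condition on $\mathcal I$ and $(U_i)_{i\notin\mathcal I}$. Then $P=P_0+\rho Y\Lambda_YY^\top$, where $P_0$ is fixed and $\Lambda_Y$ is the diagonal matrix of the eigenvalues belonging to $Y$. Fix $e$ and the value of $\Xi$, at the cost of a factor $n^C2^n$ in a union bound. The estimator is now a function $\hat P(z)$.

Decompose $Y\Lambda_Y$ into $y=Y\Lambda_Ye$ and $Y'=Y\Lambda_Y(I-ee^\top)$. Both vanish outside the rows in $\mathcal I$. Their joint density is at most $C^n$, and the range of $Y'$ has volume at most $C^n$.

For fixed $Y'$ and $z$, let $\mathcal Y_z\subset\mathbb R^{\mathcal I}$ be the set of possible $y$ for which the listed conditions hold with this $e$, and $\mathrm{err}(\hat P(z))\le c\varepsilon$. By Lemma B.6, the probability in question is at most
$$C^n\sup_{Y'}\sum_{z:\,\mathcal Y_z\ne\emptyset}(\det\Sigma_{V(z)})^{-n/2}\,\mathrm{vol}(\mathcal Y_z).\tag{14}$$

**(Step 2: the possible data.)** Take $y\in\mathcal Y_z$, and write $V=V(z)$. Let $\bar G$ be the fixed matrix formed by $Y'$ and the other sampled eigenfunctions. Then
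$$PV=\bar G\beta+yb^\top,\qquad b=\rho V^\top Ye,$$
where $\beta$ and $b$ have bounded dimensions and polynomially bounded entries. Moreover,
$$|\Sigma_V^{-1/2}b|=\sqrt d\,\|\Pi Ye\|_n\le R/\varepsilon .$$
Round $\beta$ and $b$ to integer arrays $\bar\beta$ and $\bar b$, and round $y$ to $\bar y\in\varepsilon\mathbb Z^{\mathcal I}$. Put $\mu=\bar G\bar\beta+\bar y\bar b^\top$. Since $\Sigma_V\succeq I$,
$$\|(PV-\mu)\Sigma_V^{-1/2}\|_F\le C\sqrt n+|y-\bar y|\,|\Sigma_V^{-1/2}b|\le C'\sqrt n .$$
By (11), the implication (10) applies with this $\mu$. There are at most $n^C(C/\varepsilon)^{|\mathcal I|}$ pairs $(\mu,\Sigma_V)$, and each $\nu_{\mu,\Sigma_V}$ has total mass one. Therefore
$$\sum_{z:\,\mathcal Y_z\ne\emptyset}(\det\Sigma_{V(z)})^{-n/2}\le C^n\varepsilon^{-|\mathcal I|}.\tag{15}$$

**(Step 3: the success set.)** Let $\hat M$ be a best rank-$m$ approximation of $(\hat P(z)-P_0)/\rho$ in Frobenius norm. It does not depend on $y$. For $y\in\mathcal Y_z$, we have $\|Y\Lambda_YY^\top-\hat M\|_F\le2c\varepsilon n$. Also
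$$y=(Y\Lambda_YY^\top)\,Y(Y^\top Y)^{-1}e,\qquad|Y(Y^\top Y)^{-1}e|\le\sqrt{2/n}.$$
So $y$ is within $3c\varepsilon\sqrt n$ of a fixed subspace of dimension at most $m$. As $|y|\le C\sqrt n$, the set $\mathcal Y_z$ is covered by $(C/(c\varepsilon))^m$ balls of radius $4c\varepsilon\sqrt n$ in $\mathbb R^{\mathcal I}$. Since $|\mathcal I|\ge n/3$,
$$\mathrm{vol}(\mathcal Y_z)\le(C/(c\varepsilon))^m(Cc\varepsilon)^{|\mathcal I|}.$$
Together with (15) and $\varepsilon\ge n^{-1/2}$, this bounds (14) by $C^nn^{m/2}c^{\,n/3-m}$. This tends to zero when $c$ is small enough. ∎
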